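# Rigidity of Complementarity Solution Sets and a Test for $\mathrm P_c$ within $\mathrm P_0$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For an $n\times n$ matrix $M$, let $d_k$ be the dimension of the set of $q$ for which the solution set of LCP$(q,M)$ has nonzero reduced homology in degree $k$. We prove that $d_0>d_1>d_2>\cdots$, for as long as these sets are nonempty, if $M$ is a $\mathrm P_0$-matrix or a rank one perturbation of one. For a perturbation of rank $r$, the inequality $d_{k-1}>d_k$ holds whenever $0\le d_k<n-r$. We obtain two exact tests for a $\mathrm P_0$-matrix to lie in the class $\mathrm P_c$ of matrices with connected solution sets. One of them uses only which problems are solvable. We also show that the nonempty solution sets of a $\mathrm P_c$-matrix are contractible if the matrix is block triangular and each diagonal block is within rank one of $\mathrm P_0$.

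## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0 .$$

We write SOL$(q,M)$ for its solution set and $K(M)$ for the set of $q$ for which it is solvable. The class $\mathrm P_0$ consists of the matrices with nonnegative principal minors, and $\mathrm Q_0$ of those for which $K(M)$ is convex. Cao and Ferris [4] defined

$$M\in\mathrm P_c\quad\Leftrightarrow\quad \mathrm{SOL}(q,M)\text{ is connected or empty for every } q,$$

and proved that Lemke's method processes $\mathrm P_c\cap\mathrm Q_0$. They conjectured that $\mathrm P_0\subset\mathrm P_c$ and asked for a test of membership in $\mathrm P_c$. The inclusion is known to fail (see [8]; Section 3 contains an example). This leaves the questions of which $\mathrm P_0$-matrices lie in $\mathrm P_c$, and of what the solution sets of the others look like.

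Our principal result, proved in Section 2, is a constraint on the family of all solution sets of one matrix. Let $\Delta_k$ be the set of $q$ for which SOL$(q,M)$ has nonzero reduced homology in degree $k$, and put

$$\rho(M):=\min\{\operatorname{rank}(M-M_0)\mid M_0\in\mathrm P_0\}.$$

If $\rho(M)\le1$, then

$$\Delta_k\ne\varnothing\quad\Rightarrow\quad \dim\Delta_k<\dim\Delta_{k-1}\qquad(k\ge1).\tag1$$

Thus a hole of dimension $k$ in one solution set forces holes of every lower dimension in others, on ever larger sets of right-hand sides. For an arbitrary matrix, (1) holds whenever $\Delta_k$ has codimension greater than $\rho(M)$.

In Section 3 we show that a $\mathrm P_0$-matrix lies in $\mathrm P_c$ exactly when, for all $q$ and $i$, the parametric problems

$$\mathrm{LCP}(q-\lambda I_{\cdot i},M)\quad\text{and}\quad\mathrm{LCP}(q+\lambda M_{\cdot i},M),\qquad\lambda\ge0,$$

have equally many maximal intervals of solvability. A second test is an inclusion–exclusion inequality for the faces of the complementary cones. Neither test assumes $\mathrm Q_0$ or boundedness. We then treat block triangular matrices, which may be far from $\mathrm P_0$.

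The closest earlier work is that of Jones and Gowda [8]. They proved that $\mathrm P_c$-matrices are fully semimonotone, and that a solution set of a $\mathrm P_0$-matrix is connected if it has a bounded component; see [6] for nonlinear problems. They conjectured that $\mathrm P_0\cap\mathrm Q_0\subset\mathrm P_c$, which was verified for nonnegative matrices in [11]. Sufficient conditions for block triangular matrices appear in [7], and a graph criterion for a single right-hand side in [12]. In a different setting, Basu, Gabrielov, and Vorobjov [2] showed that connectedness of a family of sections can force a set to be a cell. Their argument uses induction on coordinate sections. Ours relaxes one complementarity condition, as Lemke's method does, and then computes in the algebra of polyhedral cones [1].

## 2. RIGIDITY OF THE SOLUTION SETS

Let $a_i:=I_{\cdot i}$ and $b_i:=-M_{\cdot i}$. We call these vectors the *columns*, and $\{a_i,b_i\}$ a *pair*. Put

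$$X:=\{(w,z)\ge0\mid w^\top z=0\},\qquad f(w,z):=\sum_i(w_ia_i+z_ib_i).$$

Then $S(q):=X\cap f^{-1}(q)$ is homeomorphic to SOL$(q,M)$. For disjoint index sets $\alpha,\beta$, let $X(\alpha,\beta)$ be the part of $X$ where $w$ is supported in $\alpha$ and $z$ in $\beta$, and let $C(\alpha,\beta):=f(X(\alpha,\beta))$. The indicator function of a set $Y$ is denoted by $[Y]$. We use two standard facts.

**THEOREM 1** [3, 1].

1. *A finite union of closed convex polyhedra is homotopy equivalent to the nerve of that cover.*
2. *On the span of the indicator functions of closed convex polyhedra there is a linear functional $\chi$ with $\chi([P])=1$ for every nonempty closed convex polyhedron $P$.*

Finitely many hyperplanes through the origin divide a space into relatively open convex cones, which we call *cells*. Choose hyperplanes so that every $C(\alpha,\beta)$ is a union of cells. The nerve of the cover of $S(q)$ by the sets $S(q)\cap X(\alpha,\beta)$ depends only on which cones $C(\alpha,\beta)$ contain $q$. Hence the homotopy type of $S(q)$ is constant on each cell. A point of $S(q)$ uses at most $n$ columns, and their span contains the cell of $q$. Therefore

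$$\dim S(q)\le n-\dim(\text{the cell of }q).\tag2$$

Fix a field. For a finite union $Y$ of closed convex polyhedra, let $m_k(Y)$ be the dimension of its $k$th reduced homology group, for $k\ge0$. Let $m_\pi(Y)$ be the sum, over the components of $Y$, of the least number of generators of the fundamental group. All these numbers vanish for $Y=\varnothing$. By the theorems of Hurewicz and Whitehead, a nonempty $Y$ is contractible if they all vanish over every field. Define

$$h_k(q):=m_k(S(q)),\qquad\Delta_k:=\{q\mid h_k(q)\ne0\},\qquad d_k:=\dim\Delta_k,$$

with $\dim\varnothing=-\infty$. Put $k^-:=k-1$ for $k\ge1$, and $\pi^-:=0$.

**THEOREM 2.** *Let $k\in\{1,2,\dots\}\cup\{\pi\}$ and $\Delta_k\ne\varnothing$. If $\rho(M)\le1$, or if $d_k<n-\rho(M)$, then $d_k<d_{k^-}$.*

The proof rests on two observations.

1. If the conclusion fails, then $h_k$ has equal sums along rays in the two directions of each pair.
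2. For a $\mathrm P_0$-matrix, no nonzero function with lower dimensional support behaves in this way.

For a vector $u$ and a closed interval $\Lambda$, let

$$P(q,u,\Lambda):=\{(x,\lambda)\in X\times\Lambda\mid f(x)=q-\lambda u\},\qquad P(q,u):=P(q,u,\mathbb R_+).$$

**LEMMA 3.** *For every $M$, $q$, and $i$, the sets $P(q,a_i)$ and $P(q,b_i)$ are homotopy equivalent.*

*Proof.* Replace $w_i$ by $(1-\tau)w_i$ and $\lambda$ by $\lambda+\tau w_i$, for $0\le\tau\le1$. This deformation retracts $P(q,a_i)$ onto its part with $w_i=0$. On renaming $\lambda$ as $w_i$, that part becomes

$$\{(w,z)\ge0\mid f(w,z)=q,\ w_jz_j=0\text{ for }j\ne i\}.$$

The same operation on $z_i$ retracts $P(q,b_i)$ onto a copy of the same set. ∎

**LEMMA 4.** *Write $S_\lambda:=S(q-\lambda u)$ for $\lambda\in\Lambda$, and $P:=P(q,u,\Lambda)$.*

1. *Let $k\ne0$. If $m_k(S_\lambda)=m_{k^-}(S_\lambda)=0$ for all but finitely many $\lambda$, then $m_k(P)=\sum_\lambda m_k(S_\lambda)$.*
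2. *If $m_0(S_\lambda)=0$ for all but finitely many $\lambda$, then $P$ has $\nu+\sum_\lambda m_0(S_\lambda)$ components, where $\nu$ is the number of components of $\{\lambda\in\Lambda\mid S_\lambda\ne\varnothing\}$.*

*Proof.* Choose $\lambda_1<\dots<\lambda_p$ in $\Lambda$ to include the exceptional values and all finite endpoints of the closed intervals $\{\lambda\in\Lambda\mid q-\lambda u\in C(\alpha,\beta)\}$. Cut $\Lambda$ at points $c_j\in(\lambda_j,\lambda_{j+1})$ into closed pieces $\Lambda_j\ni\lambda_j$. If one of the above intervals meets $\Lambda_j$, it contains $\lambda_j$. So $P(q,u,\Lambda_j)$ and $S_{\lambda_j}$ have covers with the same nerve, and they are homotopy equivalent.

The set $P$ is obtained by gluing these pieces in a row along the sets $S_{c_j}$. For $k\ge1$, part 1 follows from the Mayer–Vietoris sequence. For $k=\pi$, each nonempty $S_{c_j}$ is connected and simply connected, so gluing along it forms a free product. The least number of generators is additive under free products, by Grushko's theorem [9].

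In part 2, each nonempty $S_{c_j}$ lowers the number of components by one. Also, $\nu$ is the number of nonempty $S_{\lambda_j}$ minus the number of nonempty $S_{c_j}$. ∎

We next introduce two operators. For a subspace $V$, let $\mathscr C(V)$ be the group generated by the functions $[P]$, where $P\subset V$ is a closed convex polyhedral cone. These are the integer functions that are constant on the cells of some arrangement, so $h_k\in\mathscr C(\mathbb R^n)$.

The *dimension* of $h\in\mathscr C(V)$ is that of its support. Its *top spans* are the linear spans of the cells of that dimension on which $h\ne0$. The function $h$ is a combination of indicators of faces of the closures of the cells in its support. We write $g\approx h$ on $V$ if $\dim(g-h)<\dim V$.

For $u\in V$, define $E_uh(q):=\chi(h\cdot[q-\mathbb R_+u])$. This operator is linear, and

$$E_u[P]=[P+\mathbb R_+u].$$

Hence the operators $E_u$ commute and raise dimension by at most one. If $h(q-\lambda u)\ne0$ for only finitely many $\lambda\ge0$, then

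$$E_uh(q)=\sum_{\lambda\ge0}h(q-\lambda u).\tag3$$

Now let $\eta$ be a nonzero linear functional on $V$, with kernel $V'$. For $q\in V'$, let

$$Dh(q):=\chi\big(h\cdot[B\cap\{\eta=\epsilon\}]\big)-\chi\big(h\cdot[B\cap\{\eta=-\epsilon\}]\big),$$

where $B$ is a sufficiently small cube centered at $q$, and $\epsilon>0$ is then taken sufficiently small. This defines a linear map $\mathscr C(V)\to\mathscr C(V')$. We have $D[P]=\pm[P\cap V']$ if $\pm\eta$ is nonnegative on $P$ and not identically zero there, and $D[P]=0$ otherwise. The following rules hold.

- **(D1)** $\dim Dh\le\dim h-1$. In particular, $D$ takes $\approx$ on $V$ to $\approx$ on $V'$.
- **(D2)** $DE_u=E_uD$ if $u\in V'$.
- **(D3)** $DE_uh\approx\operatorname{sgn}\eta(u)\,h|_{V'}$ on $V'$, if $u\in V\setminus V'$ and $\dim h<\dim V$.

It suffices to check these for $h=[P]$, where (D1) and (D2) are immediate. For (D3), suppose $\eta(u)>0$; the other sign is symmetric. If $\eta\ge0$ on $P$, then both sides equal $[P\cap V']$. Otherwise the left side is zero, and $\dim(P\cap V')<\dim P\le\dim V'$.

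Call a nonzero $h\in\mathscr C(\mathbb R^n)$ *balanced* if

$$\dim(E_{a_i}h-E_{b_i}h)\le\dim h\qquad\text{for every }i.$$

**LEMMA 5.** *If $k\ne0$, $\Delta_k\ne\varnothing$, and $d_{k^-}\le d_k$, then $h_k$ is balanced.*

*Proof.* Let $Z$ be the union of the spans of the cells in $\Delta_k\cup\Delta_{k^-}$, so that $\dim Z=d_k$. If $q\notin Z$, then for any $u$ only finitely many $\lambda$ satisfy $q-\lambda u\in Z$. By (3) and Lemma 4, $E_uh_k(q)=m_k(P(q,u))$. Lemma 3 now shows that $E_{a_i}h_k=E_{b_i}h_k$ outside $Z$. ∎

Call $y\ne0$ *reversing* if $\operatorname{sgn}(y^\top a_i)=\operatorname{sgn}(y^\top b_i)$ for every $i$. Equivalently, $y^\top(M+T)=0$ for some positive diagonal matrix $T$. If $M_0\in\mathrm P_0$, then $\det(M_0+T)>0$ for all such $T$ [5, Section 3.4]. Consequently,

$$\text{no reversing vector is orthogonal to the range of }M-M_0.\tag4$$

**LEMMA 6.** *Let $U$ be a subspace to which no reversing vector is orthogonal. Then every balanced function has a top span $W$ with $W+U=\mathbb R^n$.*

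*Proof.* Suppose that $h$ is balanced and that $W+U\ne\mathbb R^n$ for all of its top spans.

*Reduction to dimension $n-1$.* Let $u$ lie outside some top span $W$. Applying (D3) and (D1) in $W+\mathbb Ru$ shows that $\dim E_uh=\dim h+1$. The function $E_uh$ is balanced because the operators commute. Each of its top spans is the sum of $\mathbb Ru$ and a top span of $h$.

Use this operation with vectors $u\in U$ until every top span contains $U$. Each step enlarges the part of $U$ common to all top spans, and preserves the condition $W+U\ne\mathbb R^n$. Then use arbitrary vectors until the dimension is $n-1$. We may thus assume that

$$\dim h=n-1,\qquad E_{a_i}h\approx E_{b_i}h\ \text{ for all }i,\qquad E_uh\approx0\ \text{ for all }u\in U.$$

*Descent.* We construct subspaces $V\supset U$ of ever smaller dimension. Each comes with a vector $y\perp V$ and functions $\gamma,g\in\mathscr C(V)$ such that $\dim\gamma<\dim V$ and the following hold.

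- **(a)** $y^\top v\ne0$ for every column $v\notin V$. If both columns of a pair lie outside $V$, these two numbers have the same sign.
- **(b)** If $a_i,b_i\in V$, then $E_{a_i}\gamma\approx E_{b_i}\gamma$. Also, $E_u\gamma\approx0$ for $u\in U$.
- **(c)** If a pair consists of $t\in V$ and $s\notin V$, then $E_t\gamma\approx\operatorname{sgn}(y^\top s)\,g$.
- **(d)** If $V\ne\mathbb R^n$, then $y\ne0$ and $g\not\approx0$.

Start with $V=\mathbb R^n$, $y=0$, $\gamma=h$, and $g=0$. At each stage we choose a functional $\eta$ on $V$ whose kernel $V'$ is a top span of $\gamma$. At the first stage any such $\eta$ will do.

At a later stage, some pair consists of $t\in V$ and $s\notin V$. Otherwise (a) and (d) would make $y$ a reversing vector orthogonal to $U$. By (c) and (d), $E_t\gamma\not\approx0$. Hence $\gamma$ has a top span $V'$ of dimension $\dim V-1$ that does not contain $t$. Choose $\eta$ with this kernel and with $\operatorname{sgn}\eta(t)=\operatorname{sgn}(y^\top s)$. Applying $D$ to (c) and using (D3), we obtain

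$$Dg\approx\gamma|_{V'}.\tag5$$

At every stage, extend $\eta$ to $\mathbb R^n$, regard it as a vector, and set

$$\gamma':=D\gamma,\qquad g':=\gamma|_{V'},\qquad y':=y+\epsilon\eta.$$

Here $\epsilon>0$ is so small that $y'\ne0$ and no nonzero number $y^\top v$, with $v$ a column, changes sign. Then $y'\perp V'$, $\dim\gamma'<\dim V'$, and $g'\not\approx0$. For a column $v\in V$ we have $\operatorname{sgn}(y'^\top v)=\operatorname{sgn}\eta(v)$.

Let $u\in U$. If $u\notin V'$, then (b) and (D3) would give $g'\approx0$. So $U\subset V'$, and $E_u\gamma'\approx0$ by (D2). It remains to check (a)–(c) for each pair.

*Both columns lie in $V$.* Apply $D$ to (b). If both lie in $V'$, then (D2) gives (b) for $\gamma'$. If only one does, then (D2) and (D3) give (c). If neither does, then $\operatorname{sgn}\eta(a_i)\,g'\approx\operatorname{sgn}\eta(b_i)\,g'$, which gives (a).

*The pair consists of $t\in V$ and $s\notin V$.* Applying $D$ to (c) and using (5), we get $DE_t\gamma\approx\operatorname{sgn}(y^\top s)\,g'$. If $t\in V'$, this is (c) for the new data. If $t\notin V'$, then (D3) gives $\operatorname{sgn}\eta(t)=\operatorname{sgn}(y^\top s)$, which is (a).

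*Neither column lies in $V$.* Condition (a) persists by the choice of $\epsilon$.

The construction therefore never stops, although $\dim V$ drops at each stage. This is a contradiction. ∎

In codimension one, no assumption on $M$ is needed.

**LEMMA 7.** *Let $M$ be arbitrary, and let $q$ lie in a cell of dimension $n-1$. If the graph $S(q)$ contains a cycle, then $d_0=n$.*

*Proof.* Let $H$ be the span of the cell and $\Gamma$ the cycle. The columns used by any point of $S(q)$ span a space containing $H$. An interior point of an edge uses dependent columns. It therefore uses one column from every pair, and these span $H$. An endpoint of the edge uses all but one of them.

Let $N$ be the set of indices $i$ for which $(w_i,z_i)$ is not constant on $\Gamma$. The columns of an edge have a unique linear dependence, given by the direction of the edge. It involves only indices in $N$. So the columns of the edge with indices in $N$ span a space of dimension $|N|-1$. The column dropped at an endpoint occurs in the dependence, so dropping it does not change this space. Hence it is the same space $V$ for all edges of $\Gamma$. The remaining $n-|N|$ columns of an edge are independent modulo $V$.

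Choose a system $\tau$ of columns, one from each pair outside $N$, that is independent modulo $V$ and contains as many of the $a_i$ as possible. The hyperplane $V+\operatorname{span}\tau$ misses some $a_l$. If $l\notin N$, we could replace $b_l$ by $a_l$ in $\tau$, contrary to its choice. So $l\in N$. Since $a_l\notin V$, we have $w_l=0$ on $\Gamma$, and $z_l$ is not constant there.

Take a value of $z_l$ on $\Gamma$ that is not attained at a vertex. It is attained at two points, each interior to an edge whose dependence involves $b_l$. Modify both points as follows. Set $z_l=0$ and $w_l=1$, and replace the coordinates outside $N$ by $1$ on $\tau$ and $0$ elsewhere. We obtain two distinct points of $X$ with the same image $q'$, each using $n$ independent columns with positive coefficients. Thus $S(p)$ has two isolated points for all $p$ near $q'$. ∎

*Proof of Theorem 2.* Suppose that $d_k<n-\rho(M)$ and $d_{k^-}\le d_k$. By Lemma 5, $h_k$ is balanced. By (4), Lemma 6 applies with $\dim U=\rho(M)$. It gives $d_k+\rho(M)\ge n$, a contradiction.

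By (2), we always have $d_k\le n-1$. So the only remaining case is $\rho(M)=1$ and $d_k=n-1$. On a cell of dimension $n-1$ in $\Delta_k$, the set $S(q)$ is a graph with a cycle. Hence $k\in\{1,\pi\}$, and Lemma 7 gives $d_0=n$. ∎

## 3. TESTS FOR $\mathrm P_c$ AND RELATED CLASSES

Let $\nu(q,u)$ be the number of components of $\{\lambda\ge0\mid q-\lambda u\in K(M)\}$.

**THEOREM 8.** *For $M\in\mathrm P_0$, the following are equivalent:*

1. $M\in\mathrm P_c$.
2. $\nu(q,a_i)=\nu(q,b_i)$ *for all $q$ and $i$.*
3. *For all $q$, with the sum taken over disjoint $\alpha,\beta$,*
$$\sum_{\alpha,\beta}(-1)^{n-|\alpha|-|\beta|}\,[C(\alpha,\beta)](q)\le1 .$$

*An arbitrary matrix $M$ lies in $\mathrm P_c$ if and only if it satisfies condition 2 and $d_0<n-\rho(M)$.*

*Proof.* We begin with the last assertion. If $M\in\mathrm P_c$, then $P(q,u)$ has $\nu(q,u)$ components by Lemma 4. Condition 2 follows from Lemma 3.

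Conversely, assume condition 2 and $0\le d_0<n-\rho(M)$. Let $Z$ be the union of the spans of the cells in $\Delta_0$. For $q\notin Z$, Lemma 4 and (3) show that $P(q,u)$ has $\nu(q,u)+E_uh_0(q)$ components. By Lemma 3 and condition 2, $h_0$ is balanced. This contradicts Lemma 6 and (4).

$1\Leftrightarrow2$: For $M\in\mathrm P_0$, there is at most one solution when $q$ avoids the facets of the complementary cones [4, Theorem 4]. So $d_0<n$, and the last assertion applies.

$1\Leftrightarrow3$: Expanding a product over the $n$ pairs gives

$$[X]=\sum_{\alpha,\beta}(-1)^{n-|\alpha|-|\beta|}[X(\alpha,\beta)].$$

By Theorem 1, the sum in condition 3 is therefore the Euler characteristic of $S(q)$. If $\Delta_0=\varnothing$, then Theorem 2 shows that every $\Delta_k$ is empty, and the sum is $0$ or $1$. If $\Delta_0\ne\varnothing$, take $q$ in a cell of $\Delta_0$ of largest dimension. By Theorem 2, $q\notin\Delta_k$ for all $k\ge1$. The sum then counts the components of $S(q)$ and is at least $2$. ∎

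Condition 3 needs to be checked at only one point of each cell. Condition 2 alone is not sufficient outside $\mathrm P_0$. The matrix $\begin{pmatrix}1&2\\2&1\end{pmatrix}$ has $K(M)=\mathbb R^2$ and is not in $\mathrm P_c$ [4].

**COROLLARY 9.** *Suppose that $M\in\mathrm P_0$ and that $K(M)$ meets every line parallel to a nonzero column of $(I,-M)$ in a convex set. Then $M\in\mathrm P_c$.*

*Proof.* Both numbers in condition 2 are at most one, and by Lemma 3 they vanish together. ∎

The hypothesis on $K(M)$ is weaker than $M\in\mathrm Q_0$. For example, it holds for $M=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, where $K(M)=\mathbb R^2_+\cup(\mathbb R\times\{0\})$. The special case $M\in\mathrm Q_0$ is the inclusion conjectured in [8]. The reverse inclusion $\mathrm P_c\cap\mathrm Q_0\subset\mathrm P_0$ follows from [8] and the proof of Stone's conjecture by Miri and Effati [10].

For $M\in\mathrm P_0$, Theorem 2 gives $d_k\le n-1-k$. Equality can hold in many degrees at once. Let $n=2m+1$, let $\mathbf 1\in\mathbb R^m$ be the vector of ones, and take

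$$M=\begin{pmatrix}0&0&0\\-I&I&0\\-\mathbf 1^\top&2\cdot\mathbf 1^\top&0\end{pmatrix},\qquad q=\begin{pmatrix}p\\c\\\kappa\end{pmatrix},\qquad z=\begin{pmatrix}x\\v\\\zeta\end{pmatrix}.$$

This triangular matrix is in $\mathrm P_0$. Suppose that $c>0$ and that $p\ge0$ vanishes exactly on a set $N$ of size $k+1$. In a solution, $x$ is supported in $N$ and $v=(x-c)_+$. Letting $\zeta$ decrease to zero shows that SOL$(q,M)$ is homotopy equivalent to

$$\Big\{x\in\mathbb R^N_+\ \Big|\ \sum_{i\in N}|x_i-c_i|\ge r\Big\},\qquad r:=\sum_{i\in N}c_i-\kappa .$$

For $0<r<\min_ic_i$, this set retracts by deformation onto a $k$-sphere. Hence $d_k=n-1-k$ for $0\le k<m$, and the inequalities in Theorem 2 are sharp. The case $m=1$ is a $3\times3$ matrix in $\mathrm P_0\setminus\mathrm P_c$.

We turn to $\mathrm P_c$-matrices outside $\mathrm P_0$. The example $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ of [4] has $\rho=1$. The next theorem allows any number of such blocks.

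**THEOREM 10.** *Suppose that $M\in\mathrm P_c$ is block triangular and that every diagonal block $A$ satisfies $\rho(A)\le1$. Then every nonempty* SOL$(q,M)$ *is contractible.*

*Proof.* For a single block, Theorem 2 shows that $\Delta_\pi$ and all $\Delta_k$ are empty over every field. We proceed by induction on the number of blocks. After reordering, write

$$M=\begin{pmatrix}A&0\\F&G\end{pmatrix},\qquad A=A_0+uv^\top\in\mathbb R^{n_1\times n_1},\qquad A_0\in\mathrm P_0.$$

For large $q_2$, any two solutions of LCP$(q_1,A)$ extend by zero to solutions of LCP$(q,M)$. A path between the extensions projects to a path between the solutions, so $A\in\mathrm P_c$. If $q_1>0$, the zero solution of LCP$(q_1,A)$ is isolated and hence unique. Then SOL$(q,M)$ is a copy of SOL$(q_2,G)$, so $G\in\mathrm P_c$. By induction, the nonempty solution sets of $A$ and $G$ are contractible.

Suppose the theorem fails for $M$. Then, over some field, there is $k\ne0$ with $\Delta_k\ne\varnothing=\Delta_{k^-}$. By Lemma 5, $h_k$ is balanced. Let $U$ be spanned by $(u,0)$ and the last $n-n_1$ unit vectors. A reversing vector orthogonal to $U$ would give a reversing vector of $A_0$, and there is none. By Lemma 6, some cell of $\Delta_k$ projects onto a set of dimension at least $n_1-1$ in $\mathbb R^{n_1}$.

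We may therefore choose $q\in\Delta_k$ such that $q_1$ lies in a cell for $A$ of dimension at least $n_1-1$. By (2), the solution set for $(q_1,A)$ is a tree whose edges are segments or rays. The set $S(q)$ projects to this tree, and its fibers SOL$(q_2+Fz_1,G)$ are empty or contractible. By Lemma 4, $m_k$ vanishes on the part of $S(q)$ over each edge.

Now add the edges one at a time, each meeting its predecessors in a single vertex. Every gluing is along an empty or contractible fiber. As in Lemma 4, it follows that $m_k(S(q))=0$, a contradiction. ∎

Finally, Lemma 6 gives a geometric characterization of $\mathrm P_0$, something that [4] notes was lacking: $M\in\mathrm P_0$ if and only if no function of dimension less than $n$ is balanced. One direction is the lemma with $U=\{0\}$. For the other, suppose $M$ has a negative principal minor. Then $\det(M+T)$ takes both signs as $T$ ranges over the positive diagonal matrices. So there is a reversing vector $y$, and $[y^\perp]$ is balanced.

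## 4. CONCLUSIONS

For matrices within rank one of $\mathrm P_0$, homology in any positive degree requires homology in the preceding degree on a set of right-hand sides of larger dimension. Within $\mathrm P_0$, membership in $\mathrm P_c$ is decided by the intersections of $K(M)$ with rays in the $2n$ column directions.

Two questions remain. First, we have not proved that the nonempty solution sets of every $\mathrm P_c$-matrix are contractible. By Theorem 10, a counterexample must have an irreducible diagonal block with $\rho\ge2$. Second, a direct implementation of the tests in Theorem 8 takes at least exponential time, and we have not determined the complexity of recognizing $\mathrm P_c$.
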